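\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\title{On the Best Entropy Inequality Obtainable\\ from Upper Triangular Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

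\begin{document}
\maketitle

\begin{abstract}
Let $\x\prec\y$ be ordered probability vectors with $n$ positive components. Bruno and Vaccaro wrote $\x=\y\bU$, where $\bU$ is a product of at most $n-1$ elementary upper triangular stochastic matrices ($\bB$-transforms), and derived from $\bU$ a lower bound on the entropy difference $H(\x)-H(\y)$. We determine how far this bound can be improved by the choice of $\bU$. If $m\geq n-1$ transforms are allowed, the worst-case error of the best choice is
\[
\max\Big\{\frac{\ln 7}{3},\ \Big(2-\frac mn\Big)(\ln n-\gamma)\Big\}+o(1)
\]
nats as $n\to\infty$, uniformly in $m$, where $\gamma$ is Euler's constant. For $n\geq4$ and $m\geq 2n-3$ it is exactly $(\ln 7)/3$, which is less than one bit. An explicit matrix with at most $2n-1$ nonzero entries guarantees this error.
\end{abstract}

\section{Introduction}

Majorization is a standard way of expressing that one vector is more spread out than another. It is used in matrix analysis, in economics, and in information theory \cite{MOA,CGV,Li}. Many of its information-theoretic uses rest on the implication $\x\prec\y\Rightarrow H(\x)\geq H(\y)$, where $H$ is the Shannon entropy. Quantitative versions of this implication are due to Cohen, Derriennic and Zb\u{a}ganu \cite{CDZ}, to Ho and Verd\'u \cite{HV}, and to Bruno and Vaccaro \cite{BV}.

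The inequality of \cite{BV} is computed from an upper triangular row-stochastic matrix that maps $\y$ to $\x$, built from at most $n-1$ elementary steps called $\bB$-transforms. We ask how accurate the inequality becomes when the matrix is chosen in the best possible way. The answer is governed by the number of steps. With $n-1$ steps, however they are chosen, the inequality may detect only about $0.58$ nats of an entropy difference of about $\ln n$. With $2n-3$ steps, its error can always be kept below $0.936$ bits, and for $n\geq 4$ further steps do not help in the worst case. In between, we find the worst-case error up to an additive $o(1)$.

Section~\ref{pre} recalls the inequality and defines its error. Section~\ref{sec:nw} finds the optimal constant when the number of steps is unrestricted. Section~\ref{sec:few} proves matching lower and upper bounds for a limited number of steps. Section~\ref{sec:comp} compares the outcome with the earlier inequalities.

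\section{Preliminaries}\label{pre}

Logarithms are natural and $n\geq2$. We let $\cP_n$ be the set of probability vectors $\x=(x_1,\dots,x_n)$ with $x_1\geq\dots\geq x_n>0$. We write $H(\x)=-\sum_i x_i\ln x_i$ and $D(\bp\Vert\bq)=\sum_i p_i\ln(p_i/q_i)$. The uniform vector is $\bu=(1/n,\dots,1/n)$, and $\be_i$ is the $i$-th unit vector. The partial sums and the tails of $\x$ are
\[
X_j=x_1+\dots+x_j,\qquad R_j=x_j+\dots+x_n,\qquad X_0=R_{n+1}=0.
\]
We use the two constants
\[
\kappa=\frac{\ln 7}{3}=0.64863\ldots,\qquad \gamma=-\E\ln\cE=0.57721\ldots,
\]
where $\cE$ always denotes an exponential random variable of mean $1$.

\begin{definition}
For $\x,\y\in\cP_n$, we write $\x\prec\y$ if $X_j\leq y_1+\dots+y_j$ for all $j$. A \emph{witness} for the pair $(\x,\y)$ is an upper triangular row-stochastic matrix $\bU$ with $\x=\y\bU$.
\end{definition}

\begin{definition}[\cite{BV}]
Let $i<j$ and $\lambda\in[0,1]$. The \emph{$\bB$-transform} with source $i$, destination $j$ and parameter $\lambda$ is the identity matrix with its $i$-th row replaced by $(1-\lambda)\be_i+\lambda\be_j$.
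\end{definition}

\begin{theorem}[{\cite[Thm.~4.6]{BV}}]\label{th:BV}
For $\x,\y\in\cP_n$, a witness exists if and only if $\x\prec\y$. In that case, some witness is a product of at most $n-1$ $\bB$-transforms.
\end{theorem}

For a row-stochastic matrix $\bC$, let $\alpha(\bC)=\min_{i,i'}\sum_j\min\{C_{ij},C_{i'j}\}$ be its Dobrushin coefficient.

\begin{lemma}[{\cite[Thm.~1.4]{CDZ}, as stated in \cite[Lemma~5.2]{BV}}]\label{lem:sdpi}
If $\bC$ is an $n\times n$ row-stochastic matrix with no zero column and $\bp,\bq\in\cP_n$, then $D(\bp\bC\Vert\bq\bC)\leq(1-\alpha(\bC))D(\bp\Vert\bq)$.
\end{lemma}

Let $\bU$ be a witness, with column sums $c_j=\sum_iU_{ij}$. Note that $c_j\geq\sum_iy_iU_{ij}=x_j>0$. Lemma~\ref{lem:sdpi}, applied to $\y$ and $\bu$, gives
\begin{equation}\label{eq:BV}
H(\x)-H(\y)\ \geq\ \sum_{j=1}^n x_j\ln\frac1{c_j}+\alpha(\bU)\big(\ln n-H(\y)\big).
\end{equation}
This is the first, and stronger, inequality of \cite[Thm.~5.1]{BV}, with its terms rearranged. It is stated there for one particular product of at most $n-1$ $\bB$-transforms, but the derivation is the same for every witness.

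\begin{definition}
The \emph{error} $\Delta(\bU)$ of a witness is the left-hand side of \eqref{eq:BV} minus its right-hand side. For $m\geq n-1$, we set
\[
\Lambda(n,m)=\sup_{\substack{\x,\y\in\cP_n\\ \x\prec\y}}\ \min_{\bU}\ \Delta(\bU),
\]
where $\bU$ ranges over the witnesses that are products of at most $m$ $\bB$-transforms.
\end{definition}

The minimum exists by Theorem~\ref{th:BV} and because the products of at most $m$ $\bB$-transforms form a compact set. Our upper bounds will hold for the larger quantity
\begin{equation}\label{eq:Gamma}
\Gamma(\bU)=\sum_{j=1}^n x_j\ln\frac{c_j}{x_j}-H(\y)=\Delta(\bU)+\alpha(\bU)\big(\ln n-H(\y)\big),
\end{equation}
which is the error of \eqref{eq:BV} when the Dobrushin term is dropped.

Since the last row of an upper triangular row-stochastic matrix is $\be_n$, we have
\begin{equation}\label{eq:alpha}
\alpha(\bU)=\min_iU_{in}.
\end{equation}
If $i<n$ attains this minimum, $\bp=\be_n$ and $\bq=(1-s)\be_n+s\be_i$, then $D(\bp\bU\Vert\bq\bU)/D(\bp\Vert\bq)$ tends to $1-\alpha(\bU)$ as $s\to0$. Thus $1-\alpha(\bU)$ is already the best contraction constant of $\bU$ over arbitrary pairs of distributions. This is why we optimize the matrix and keep the coefficient.

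\section{Entropy bounds by north-west corner matrices}\label{sec:nw}

The witness of this section comes from the classical north-west corner rule for transportation problems, also known as the comonotone coupling. Yadav and Shkel \cite{YS} recently used this coupling to prove entropy inequalities of a different kind on the majorization lattice.

Let $\x,\y\in\cP_n$ with $\x\prec\y$. Define $f$ on $(0,n]$ by $f(t)=y_i$ for $t\in(i-1,i]$, and define $0=t_0<t_1<\dots<t_n=n$ by
\[
\int_0^{t_j}f(t)\,dt=X_j .
\]
The relation $\x\prec\y$ says that $t_j\leq j$ for all $j$. The \emph{north-west corner matrix} $\bW$ has entries
\[
W_{ij}=\text{length of }(i-1,i]\cap(t_{j-1},t_j].
\]
It is row-stochastic and satisfies $\y\bW=\x$. It is upper triangular, because $W_{ij}>0$ implies $i-1<t_j\leq j$. Its column sums are $c_j=t_j-t_{j-1}$.

\begin{theorem}\label{th:nw}
Let $\x,\y\in\cP_n$ with $\x\prec\y$. The witness $\bW$ has at most $2n-1$ nonzero entries and is a product of at most $2n-3$ $\bB$-transforms. Its column sums satisfy
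\begin{equation}\label{eq:twosided}
0\leq\sum_{j=1}^n x_j\ln\frac1{c_j}\ \leq\ H(\x)-H(\y)\ \leq\ \sum_{j=1}^n x_j\ln\frac1{c_j}+\min\Big\{\kappa,\ 2x_1\ln\frac e{x_1}\Big\}.
\end{equation}
\end{theorem}

The proof rests on four lemmas. The first one counts transforms.

\begin{lemma}\label{lem:factor}
An upper triangular row-stochastic matrix $\bU$ with $s$ nonzero off-diagonal entries is a product of $s$ $\bB$-transforms.
\end{lemma}
\begin{proof}
Let $\bV_i$ be the identity matrix with its $i$-th row replaced by the $i$-th row of $\bU$. The matrices $\bV_{i'}$ with $i'>i$ fix $\be_i$, and those with $i'<i$ fix the $i$-th row of $\bU$. Hence $\bU=\bV_n\bV_{n-1}\cdots\bV_1$. Let $j_1,j_2,\dots$ be the columns of the nonzero off-diagonal entries in row $i$. Then $\bV_i$ is the product, over $r=1,2,\dots$, of the $\bB$-transforms with source $i$, destination $j_r$ and parameter $U_{ij_r}/(1-U_{ij_1}-\dots-U_{ij_{r-1}})$.
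\end{proof}

We split the error among the columns by writing
\begin{equation}\label{eq:g}
\Gamma(\bW)=\sum_{j=1}^ng_j,\qquad g_j=\sum_iW_{ij}y_i\ln\frac{y_ic_j}{x_j}=\int_{t_{j-1}}^{t_j}f(t)\ln\frac{f(t)c_j}{x_j}\,dt .
\end{equation}
The mean of $f$ on $(t_{j-1},t_j]$ is $x_j/c_j$. Therefore $g_j\geq0$ by Jensen's inequality, and $g_j=0$ if column $j$ has only one nonzero entry. We call the other columns \emph{mixed}. The nonzero entries of a mixed column occupy consecutive rows, and all of them except possibly the first and the last are equal to $1$.

\begin{lemma}\label{lem:column}
Suppose that the nonzero entries of column $j$ of $\bW$ are in rows $i,\dots,i+q$, with $q\geq1$. Put $v=y_i/x_j$ and $w=y_{i+q}/x_j$. Then
\[
\frac{g_j}{x_j}\leq\ln(1+qv)-\frac w{1+w}.
\]
\end{lemma}
\begin{proof}
Let $\varphi=W_{i+q,j}\in(0,1]$. The weights $\pi_r=W_{rj}y_r/x_j$ sum to $1$, and $\pi_{i+q}=\varphi w$. The number $s=1-\pi_i$ satisfies
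\begin{equation}\label{eq:s}
(q-1+\varphi)w\leq s\leq1 .
\end{equation}
Moreover, $vc_j=\pi_i+(q-1+\varphi)v=1+qv-s-(1-\varphi)v$. Since $\y$ is ordered and the logarithm is concave,
\begin{align*}
\frac{g_j}{x_j}=\ln(vc_j)-\sum_{r=i}^{i+q}\pi_r\ln\frac{y_i}{y_r}
&\leq\ln(1+qv)-\frac{s+(1-\varphi)v}{1+qv}-\varphi w\ln\frac vw\\
&\leq\ln(1+qv)-\Big[\frac{(q-1+\varphi)w+(1-\varphi)v}{1+qv}+\varphi w\ln\frac vw\Big].
\end{align*}
The bracket is affine in $\varphi$, so it is enough to show that it is at least $w/(1+w)$ at $\varphi=0$ and at $\varphi=1$. At $\varphi=0$, this follows from
\[
\big((q-1)w+v\big)(1+w)-w(1+qv)=(v-w)\big(1-(q-1)w\big)+(q-1)w\geq0,
\]
where we used $v\geq w$ and \eqref{eq:s}. At $\varphi=1$, the bracket is at least $w\big(\frac1{1+v}+\ln\frac vw\big)$. This expression is increasing in $v$ and equals $w/(1+w)$ at $v=w$.
\end{proof}

The constant $\kappa$ enters through the next lemma. Let
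\[
a=\frac27,\qquad b=\kappa-\frac27=0.36292\ldots,\qquad \psi(v)=\min\Big\{b,\frac v{1+v}\Big\}.
\]

\begin{lemma}\label{lem:numeric}
For every integer $q\geq1$ and every $v>0$, it holds that $\ln(1+qv)\leq av+bq+\psi(v)$.
\end{lemma}
\begin{proof}
Suppose first that $v/(1+v)\leq b$. Then $v<1$, so $\ln(1+v)\leq v\leq2v/(1+v)$. By concavity in $q$,
\[
\ln(1+qv)\leq\ln(1+v)+\frac{(q-1)v}{1+v}\leq\frac{(q+1)v}{1+v}\leq bq+\psi(v).
\]
Otherwise $\psi(v)=b$. The function $v\mapsto\ln(1+qv)-av-b(q+1)$ is largest at $v=1/a-1/q$, where its value is
\[
\eta(q)=\ln\frac{7q}2-1+\frac2{7q}-b(q+1).
\]
We have $\eta(1)=-0.187\ldots$, $\eta(2)=0$ and $\eta(3)=-0.005\ldots$. Also $\eta''(q)=-q^{-2}+\frac47q^{-3}<0$ for real $q\geq1$. Hence $\eta(q)<0$ for all $q\geq3$.
\end{proof}

\begin{lemma}\label{lem:sums}
For $1\leq k\leq n$ and $0\leq h<n$, it holds that
\begin{equation}\label{eq:sums}
\sum_{j\leq k}g_j\leq\kappa X_k\qquad\text{and}\qquad\sum_{j>h}g_j\leq2x_{h+1}\ln\frac e{x_{h+1}}.
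\end{equation}
\end{lemma}
\begin{proof}
Let $j\leq k$ be a mixed column, with nonzero entries in rows $i,\dots,i+q$. Lemmas~\ref{lem:column} and~\ref{lem:numeric} give
\[
g_j\leq\Big[ay_i+x_j\psi\Big(\frac{y_i}{x_j}\Big)\Big]+(q-1)bx_j+\Big[bx_j-x_j\psi\Big(\frac{y_{i+q}}{x_j}\Big)\Big].
\]
Charge the first bracket to the first row $i$, the amount $bx_j$ to each of the $q-1$ intermediate rows, and the second bracket to the last row $i+q$.

We bound the total charge of a row $r$. Every column $j$ that charges it has $r\leq j\leq k$, and so $x_j\leq x_r$. An intermediate row of a column has no other nonzero entry, so its charge is at most $bx_r$. If $r$ is the first row of a mixed column $j$, then $t_{j-1}<r<t_j$. If it is the last row of a mixed column $j'$, then $t_{j'-1}<r-1<t_{j'}$. Thus each of these two events occurs at most once, and $j'<j$ if both occur. In that case the charge is
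\[
ay_r+bx_{j'}+x_j\psi(y_r/x_j)-x_{j'}\psi(y_r/x_{j'})\leq ay_r+bx_r,
\]
because $z\mapsto z\psi(y_r/z)=\min\{bz,\,zy_r/(z+y_r)\}$ is nondecreasing. Since $0\leq\psi\leq b$, the charge is at most $ay_r+bx_r$ if $r$ is only a first row, and at most $bx_r$ if it is only a last row. The term $ay_r$ appears only when $r<t_k$. Therefore
\[
\sum_{j\leq k}g_j\leq a\sum_{r<t_k}y_r+b\sum_{r\leq k}x_r\leq(a+b)X_k=\kappa X_k .
\]

For the second inequality, let $\omega_j=\ln(c_j/x_j)$ and $\omega_0=0$. As $f$ is nonincreasing and at most $1$, we have $\omega_j\geq0$, and $f\leq e^{-\omega_{j-1}}$ on $(t_{j-1},t_j]$. Hence $g_j\leq x_j(\omega_j-\omega_{j-1})$. Also $c_j\leq j\leq1/x_j$, so $\omega_j\leq2\ln(1/x_j)$. Summation by parts, with $x_{n+1}=0$, gives
\[
\sum_{j>h}g_j\leq\sum_{j>h}(x_j-x_{j+1})\omega_j\leq2\int_0^{x_{h+1}}\ln\frac1z\,dz=2x_{h+1}\ln\frac e{x_{h+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nw}]
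The points $1,\dots,n-1$ and $t_1,\dots,t_{n-1}$ cut $(0,n]$ into at most $2n-1$ intervals, one for each nonzero entry of $\bW$. Two of these entries are $W_{11}$ and $W_{nn}$. By Lemma~\ref{lem:factor}, $\bW$ is a product of at most $2n-3$ $\bB$-transforms. Next, with $x_{n+1}=0$,
\[
\sum_jx_j\ln\frac1{c_j}\geq\sum_jx_j(1-c_j)=\sum_j(x_j-x_{j+1})(j-t_j)\geq0 .
\]
The other two inequalities in \eqref{eq:twosided} state that $0\leq\Gamma(\bW)\leq\min\{\kappa,2x_1\ln(e/x_1)\}$. They follow from \eqref{eq:g} and from Lemma~\ref{lem:sums} with $k=n$ and $h=0$.
\end{proof}

No rule for choosing the witness achieves a smaller constant, even with the help of the Dobrushin term.

\begin{theorem}\label{th:kappa}
Let $n\geq4$ and $\kappa'<\kappa$. There are $\x,\y\in\cP_n$ with $\x\prec\y$ such that every witness $\bU$ has $\Delta(\bU)>\kappa'$.
\end{theorem}
\begin{proof}
For small $\eps>0$, let $z=(1-(n-3)\eps)/3$ and
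\[
\y=(1-(n-1)\eps,\eps,\dots,\eps),\qquad\x=(z,z,z,\eps,\dots,\eps).
\]
Then $\x\prec\y$. Any witness satisfies $\sum_{i\leq k<j}y_iU_{ij}=\sum_{i\leq k}(y_i-x_i)$, and the right-hand side vanishes for all $k\geq3$. Thus $\bU$ is the direct sum of a $3\times3$ block and an identity matrix. In particular $\alpha(\bU)=0$, $c_1+c_2+c_3=3$, and $c_j=1$ for $j>3$.

Since $c_1,c_2,c_3\geq z$, the point $(c_1,c_2,c_3)$ lies in the triangle whose vertices are the permutations of $(z,z,3-2z)$. The concave function $\ln(c_1c_2c_3)$ is smallest at a vertex. Hence
\[
\Delta(\bU)\geq H(\x)-H(\y)+z\ln\big(z^2(3-2z)\big).
\]
As $\eps\to0$, the right-hand side tends to $\ln3+\frac13\ln\frac7{27}=\kappa$.
\end{proof}

\begin{example}\label{ex:small}
Take $\y=(0.6,0.2,0.1,0.1)$ and $\x=(0.3,0.3,0.3,0.1)$, as in \cite[Ex.~4.7]{BV}. Then $(t_1,t_2,t_3,t_4)=(\frac12,1,3,4)$ and
\[
\bW=\begin{bmatrix}\frac12&\frac12&0&0\\0&0&1&0\\0&0&1&0\\0&0&0&1\end{bmatrix}.
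\]
The entropy difference is about $0.225$. With $\bW$, the right-hand side of \eqref{eq:BV} is $0.3\ln2\approx0.208$. The matrix of \cite{BV} has column sums $(\frac12,\frac76,\frac43,1)$ and gives $0.3\ln\frac97\approx0.075$.
\end{example}

\section{Entropy bounds by short sequences of B-transforms}\label{sec:few}

The matrix $\bW$ obeys the sparsity bound of \cite[Cor.~4.5]{BV}, but it may use almost twice as many transforms as the matrix constructed there. We first show that the additional transforms cannot be avoided.

\begin{theorem}\label{th:lower}
For all $n\geq2$ and $m\geq n-1$, it holds that
\[
\Lambda(n,m)\geq\Big(2-\frac mn\Big)(\ln n-\gamma)-\frac{3\ln n}n .
\]
\end{theorem}

The hard pairs are those with $\x=\bu$ and $\y$ close to $\be_1$. In the next lemma, we bound the column sums from below by means of the total hazard accumulated by a Markov chain. Pemantle \cite{Pem} proved that the total hazard of a random time is never more variable than an exponential variable of mean $1$. Step (3) below is a version of this fact for a time that may be infinite, and we prove it directly.

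\begin{lemma}\label{lem:hazard}
Let $\bU$ be a product of $m$ $\bB$-transforms whose first row is $\bu$. Its column sums satisfy
\[
\frac1n\sum_{\ell=1}^n\ln(nc_\ell)\geq\frac{2n-2-m}n\,(\ln n-\gamma).
\]
\end{lemma}
\begin{proof}
Write $\bU=\bB_1\cdots\bB_m$. Let $Z_0=1,Z_1,\dots,Z_m$ be the Markov chain whose transition matrix at step $t$ is $\bB_t$. Then $Z_m$ is uniform. Call a step \emph{active} if the chain moves at that step with positive probability.

\smallskip
(1) \emph{Simple indices.} Each $j\geq2$ is the destination of some active step. Let $\tau_j$ be the first such step. Call $j\geq 2$ \emph{simple} if it is the destination of no other active step and the source of no step before $\tau_j$.

To an index $j\geq2$ that is not simple, assign either a later active step with destination $j$, or a step before $\tau_j$ with source $j$. A step of the second kind is not active, since the chain cannot be at $j$ before time $\tau_j$. Thus an assigned step determines its index, through its destination if it is active and through its source if it is not. It also differs from the $n-1$ distinct steps $\tau_2,\dots,\tau_n$. Hence at most $m-(n-1)$ indices $j\geq2$ fail to be simple, and the set $I$ of simple indices satisfies
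\begin{equation}\label{eq:simple}
|I|\geq2n-2-m .
\end{equation}

(2) \emph{Column sums.} Let $j\in I$. Almost surely, the chain can enter $j$ only at step $\tau_j$. Therefore $Z_m=j$ implies $Z_{\tau_j}=j$, and
\[
\sigma_j:=\Pr(Z_m=j\mid Z_{\tau_j}=j)=\frac1{n\Pr(Z_{\tau_j}=j)}.
\]
None of the first $\tau_j$ steps has source $j$, so $\be_j\bB_1\cdots\bB_{\tau_j}=\be_j$. It follows that $U_{j\ell}=\Pr(Z_m=\ell\mid Z_{\tau_j}=j)$ for every $\ell$. Define
\[
A=\sum_{j\in I}\sigma_j\mathbf 1\{Z_{\tau_j}=j\}.
\]
Then $\E A=|I|/n$. By Bayes' rule and $U_{1\ell}=1/n$,
\[
\E[A\mid Z_m=\ell]=\sum_{j\in I}\sigma_j\,n\Pr(Z_{\tau_j}=j)\,U_{j\ell}=\sum_{j\in I}U_{j\ell}\leq c_\ell-\frac1n .
\]
Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
\frac1n\sum_\ell\ln(nc_\ell)\geq\E\ln\big(1+n\E[A\mid Z_m]\big)\geq\E\ln(1+nA).
\end{equation}

(3) \emph{Comparison with an exponential variable.} Fix $r\geq0$. Let $T$ be the first time $t$ at which the terms of $A$ with $\tau_j\leq t$ sum to more than $r$, and let $T=\infty$ if $A\leq r$. Then
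\[
(A-r)_+\leq\sum_{j\in I}\sigma_j\mathbf 1\{T\leq\tau_j,\ Z_{\tau_j}=j\}.
\]
The event $\{T\leq\tau_j\}$ depends only on $Z_0,\dots,Z_{\tau_j}$. By the Markov property,
\[
G(r):=\E(A-r)_+\leq\sum_{j\in I}\Pr(T\leq\tau_j,\ Z_m=j)\leq\Pr(T<\infty)=\Pr(A>r).
\]
The function $G$ is continuous and piecewise linear, with right derivative $-\Pr(A>r)\leq-G(r)$. Hence $G(r)\leq e^{-r}\,\E A$, that is,
\[
\E\min\{A,r\}\geq(1-e^{-r})\,\E A=\E A\cdot\E\min\{\cE,r\}.
\]
We integrate this inequality using the identity $\ln(1+nz)=\int_0^\infty\min\{z,r\}\,n^2(1+nr)^{-2}\,dr$, valid for $z\geq0$, and obtain
\[
\E\ln(1+nA)\geq\E A\cdot\E\ln(1+n\cE)\geq\frac{|I|}n(\ln n-\gamma).
\]
Since $\ln n>\gamma$, the lemma follows from \eqref{eq:simple} and \eqref{eq:jensen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\x=\bu$ and $\y=(1-(n-1)\eps,\eps,\dots,\eps)$, with $0<\eps<1/n$. Let $\bU^\eps$ be a witness of least error among the products of at most $m$ $\bB$-transforms. By compactness, $\bU^\eps$ converges along some sequence $\eps\to0$ to a product $\bU$ of $m$ $\bB$-transforms, some of which may be the identity. The first row of $\bU$ is $\bu$. All the column sums involved are at least $1/n$, so we may pass to the limit:
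\[
\Lambda(n,m)\geq\lim\Delta(\bU^\eps)=\frac1n\sum_\ell\ln(nc_\ell)-\alpha(\bU)\ln n .
\]
By \eqref{eq:alpha}, $\alpha(\bU)\leq1/n$. Lemma~\ref{lem:hazard} completes the proof.
\end{proof}

We now show that the larger of our two lower bounds is asymptotically exact, including the constant $\gamma$.

\begin{theorem}\label{th:upper}
There are absolute constants $C$ and $n_0$ with the following property. If $n\geq n_0$, $m\geq n-1$, and $\x,\y\in\cP_n$ satisfy $\x\prec\y$, then there is a witness $\bU$ that is a product of at most $m$ $\bB$-transforms and satisfies
\[
\Gamma(\bU)\leq\max\Big\{\kappa,\Big(2-\frac mn\Big)(\ln n-\gamma)\Big\}+\frac C{\sqrt{\ln n}}.
\]
\end{theorem}

For the rest of the section, $n$ is large, the constants in $O(\cdot)$ are absolute, and
\[
h=\lceil\sqrt n\,\rceil,\qquad K=\sqrt{\ln n}\geq 2,\qquad L=\ln n-\gamma-1>0 .
\]
The witness will agree with $\bW$ on as many columns as the number of transforms permits. It will fill the remaining columns by a chain of transforms between adjacent indices. The next lemma estimates the cost of this chain.

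\begin{lemma}\label{lem:chain}
Let $\x\in\cP_n$ and $h\leq\ell<q\leq n$. For $j>\ell$, put $\Phi_j=h/R_{\ell+1}+\sum_{i=\ell+1}^j1/R_i$. Then
\[
\sum_{j=\ell+1}^qx_j\ln\Phi_j\leq L\sum_{j=\ell+1}^qx_j+\frac{n-\ell}n+O(n^{-1/8}).
\]
\end{lemma}
\begin{proof}
Let $S=R_{\ell+1}$ and $\delta=n^{-1/4}$. For $j>\ell$, define
\[
A_j=\sum_{i=\ell+1}^j\frac{x_i}{R_i},\qquad\mu_j=\frac1{A_j}\sum_{i=\ell+1}^j\frac1{R_i}.
\]
Both sequences are nondecreasing, the second because it is a running weighted mean of the nondecreasing numbers $1/x_i$. Exchanging the order of summation gives $\sum_{j>\ell}x_jA_j=S$ and $\sum_{j>\ell}x_jA_j\mu_j=n-\ell$. Chebyshev's sum inequality, with weights $x_j/S$, then yields
\begin{equation}\label{eq:cheb}
\sum_{j>\ell}x_j\mu_j\leq n-\ell .
\end{equation}

Define a random index $J$ by $R_{J+1}<Se^{-\cE}\leq R_J$, so that $\Pr(J=j)=x_j/S$ for $j>\ell$. We have $x_i/R_i\leq\ln(R_i/R_{i+1})$ for $i<n$, and $x_J\leq1/h$. Hence
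\[
A_J+\delta\leq\ln\frac S{R_J}+\frac1{hR_J}+\delta\leq\cE+\beta e^{\cE},\qquad\text{where }\beta=\delta+\frac1{hS}.
\]
Using $\ln(1+z)\leq\sqrt z$, we get
\[
\E\ln(A_J+\delta)\leq\E\ln\cE+\sqrt\beta\int_0^\infty t^{-1/2}e^{-t/2}\,dt=-\gamma+\sqrt{2\pi\beta}.
\]
Since $A_j$ is nondecreasing, the same bound holds conditionally on $J\leq q$. As $S\leq1$, this gives
\begin{equation}\label{eq:logA}
\sum_{j=\ell+1}^qx_j\big(\ln(A_j+\delta)+\gamma\big)\leq S\sqrt{2\pi\beta}\leq\sqrt{2\pi(\delta+1/h)}=O(n^{-1/8}).
\end{equation}

Finally, $\Phi_j=A_j\mu_j+h/S\leq(A_j+\delta)\big(\mu_j+h/(\delta S)\big)$. The inequality $\ln z\leq\ln n-1+z/n$ therefore gives
\[
\ln\Phi_j\leq\big(\ln(A_j+\delta)+\gamma\big)+L+\frac{\mu_j}n+\frac h{\delta Sn}.
\]
Multiply by $x_j$ and sum over $\ell<j\leq q$. The claim follows from \eqref{eq:cheb}, \eqref{eq:logA} and $h/(\delta n)=O(n^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
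If $m\geq2n-3$, we take $\bU=\bW$ and apply Theorem~\ref{th:nw}. Otherwise, let
\[
k=m-n+2\in\{1,\dots,n-2\},\qquad\theta=\frac{n-k}n\leq2-\frac mn .
\]

(1) \emph{The construction.} Let $\rho_i=\sum_{j>k}W_{ij}$ be the part of row $i$ of $\bW$ that lies outside the first $k$ columns. Note that $\rho_i=1$ for $i>k$. Put
\[
\eps=\sum_{i>h}\rho_iy_i>0.
\]
Let $p$ be the largest index $j>k$ with $R_j\geq K\eps$, and let $p=k+1$ if there is none. Then
\begin{equation}\label{eq:p}
R_{j+1}\geq K\eps\quad\text{for }k<j<p,\qquad\text{and}\qquad R_{p+1}<K\eps .
\end{equation}

Define an upper triangular row-stochastic matrix $\bV$ as follows. Its first $k$ columns are those of $\bW$. In a row $i\leq k$, the remaining weight $\rho_i$ is placed in column $k+1$ if $i\leq h$, and in column $p$ if $i>h$. The rows $i>k$ are those of the identity matrix.

Let $r=\lceil t_k\rceil\leq k$. The first $k$ columns of $\bW$ contain at most $k+r-1$ nonzero entries, one of which is $W_{11}$. Also $\rho_i=0$ for $i<r$. Hence $\bV$ has at most $(k+r-2)+(k-r+1)=2k-1$ nonzero off-diagonal entries.

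The vector $\y\bV$ agrees with $\x$ in its first $k$ components. For $j=k+1,\dots,n-1$ in turn, we apply to it the $\bB$-transform from $j$ to $j+1$ that leaves exactly $x_j$ in position $j$. To see that this is possible, let $M_j$ be the content of position $j$ just before this step. Then
\begin{equation}\label{eq:M}
M_j=R_j-\sum_{i>j}y_i-\mathbf 1\{j<p\}\sum_{h<i\leq k}\rho_iy_i .
\end{equation}
If $j\geq p$ or $k\leq h$, the last term vanishes, and $M_j\geq x_j$ because $\x\prec\y$. Otherwise $M_j\geq R_j-\eps\geq x_j$ by \eqref{eq:p}. So every step is well defined, and the final vector is $\x$.

Let $\bU$ be the product of $\bV$ and these $n-k-1$ transforms. By Lemma~\ref{lem:factor}, the witness $\bU$ is a product of at most $(2k-1)+(n-k-1)=m$ $\bB$-transforms.

\smallskip
(2) \emph{Splitting the error.} From now on, $c_j$ denotes a column sum of $\bU$, while $g_j$ still refers to $\bW$. The two matrices have the same first $k$ columns, and $y_i\leq n^{-1/2}$ for $i>h$. Hence \eqref{eq:Gamma} and \eqref{eq:g} give
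\begin{equation}\label{eq:split}
\Gamma(\bU)=\sum_{j\leq k}g_j+\sum_{j>k}x_j\ln\frac{c_j}{x_j}+\sum_i\rho_iy_i\ln y_i
\leq\sum_{j\leq k}g_j+\sum_{j>k}x_j\ln\frac{c_j}{x_j}-\frac{K^2\eps}2 .
\end{equation}
Let $\ell=\max\{k,h\}$. Call a column $j>k$ \emph{early} if $j\leq\ell$, \emph{middle} if $\ell<j<p$, and \emph{late} otherwise. Some of these classes may be empty. From $\ln z\leq z-1$, we have for every real $s$
\begin{equation}\label{eq:tangent}
x_j\ln\frac{c_j}{x_j}\leq(L+s)x_j+e^{\gamma-s}\,\frac{c_j}n .
\end{equation}

The early columns have index at most $h$, so by triangularity their column sums total at most $h$. Taking $s=0$ in \eqref{eq:tangent}, we get
\begin{equation}\label{eq:early}
\sum_{j\text{ early}}x_j\ln\frac{c_j}{x_j}\leq L\sum_{j\text{ early}}x_j+O(n^{-1/2}).
\end{equation}

The late columns have $j\geq p$ and $x_j\leq1/h$. By \eqref{eq:p}, the sum of the $x_j$ over these columns is at most $K\eps+1/h$. Their column sums total at most $n$. Taking $s=K/2$ in \eqref{eq:tangent}, we get
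\begin{equation}\label{eq:late}
\sum_{j\text{ late}}x_j\ln\frac{c_j}{x_j}\leq L\sum_{j\text{ late}}x_j+\frac{K^2\eps}2+\frac K{2h}+e^{\gamma-K/2}.
\end{equation}

For a middle column $j$, let $N_j$ be the $j$-th column sum of the partial product just before the step from $j$ to $j+1$. That step multiplies column $j$ by $x_j/M_j$, and later steps do not change it. Thus $c_j/x_j=N_j/M_j$. For the first middle column we have $N_{\ell+1}\leq h+1$. This follows from the definition of $\bV$ if $k\geq h$, and from triangularity if $k<h$. For $\ell+1<j<p$, we have
\[
N_j=1+\frac{N_{j-1}}{M_{j-1}}(M_{j-1}-x_{j-1}),\qquad M_j=y_j+(M_{j-1}-x_{j-1}),
\]
so that $N_j/M_j\leq N_{j-1}/M_{j-1}+1/M_j$. By \eqref{eq:M} and \eqref{eq:p}, every middle column satisfies $M_j\geq R_j-\eps\geq(1-1/K)R_j$. It follows that $c_j/x_j\leq\Phi_j/(1-1/K)$, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:middle}
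\sum_{j\text{ middle}}x_j\ln\frac{c_j}{x_j}\leq L\sum_{j\text{ middle}}x_j+\theta+O(1/K).
\end{equation}
When we substitute \eqref{eq:early}--\eqref{eq:middle} into \eqref{eq:split}, the terms $K^2\eps/2$ cancel, and we obtain
\begin{equation}\label{eq:almost}
\Gamma(\bU)\leq\sum_{j\leq k}g_j+LR_{k+1}+\theta+O(1/K).
\end{equation}

(3) \emph{Conclusion.} Let $k'=\min\{k,h\}$ and $\xi=X_{k'}$. Since $g_j\geq0$ and $x_{h+1}\leq1/h$, the two bounds in \eqref{eq:sums} give
\[
\sum_{j\leq k}g_j\leq\kappa\xi+O(n^{-1/2}\ln n).
\]
Since $\x$ is ordered,
\[
R_{k+1}\leq(1-\xi)\frac{n-k}{n-k'}\leq(1-\xi)\theta+\frac hn .
\]
Therefore \eqref{eq:almost} becomes
\[
\Gamma(\bU)\leq\xi\kappa+(1-\xi)\theta L+\theta+O(1/K)\leq\max\{\kappa,\theta L\}+\theta+O(1/K).
\]
If $\theta L\geq\kappa$, the right-hand side is $\theta(\ln n-\gamma)+O(1/K)$. Otherwise $\theta<\kappa/L=O(1/K)$, and the right-hand side is $\kappa+O(1/K)$.
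\end{proof}

The following theorem collects the results of Sections~\ref{sec:nw} and~\ref{sec:few}.

\begin{theorem}\label{th:main}
The worst-case error of \eqref{eq:BV}, for the best witness made of at most $m$ $\bB$-transforms, satisfies the following.
\begin{enumerate}
\item[(1)] If $n\geq4$ and $m\geq2n-3$, then $\Lambda(n,m)=(\ln7)/3$.
\item[(2)] As $n\to\infty$, uniformly in $m\geq n-1$,
\[
\Lambda(n,m)=\max\Big\{\frac{\ln7}3,\ \Big(2-\frac mn\Big)(\ln n-\gamma)\Big\}+O\Big(\frac1{\sqrt{\ln n}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that $\Delta\leq\Gamma$. Part (1) follows from Theorems~\ref{th:nw} and~\ref{th:kappa}. Part (2) follows from Theorems~\ref{th:kappa}, \ref{th:lower} and~\ref{th:upper}.
\end{proof}

In particular, $\Lambda(n,n-1)=\ln n-\gamma+o(1)$, whereas the plain inequality $H(\x)\geq H(\y)$ has worst-case error $\ln n$. Moreover, $\Lambda(n,m)$ stays bounded as $n$ grows if and only if $m\geq2n-O(n/\ln n)$.

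\section{Comparison with earlier inequalities}\label{sec:comp}

Let $\x,\y\in\cP_n$ with $\x\prec\y$. Ho and Verd\'u \cite{HV} proved that
\begin{equation}\label{eq:HV}
H(\x)-H(\y)\geq D(\y\Vert\x).
\end{equation}
This refinement was recently used in \cite{SJDC} to sharpen entropy inequalities on the majorization lattice. Cohen, Derriennic and Zb\u{a}ganu \cite{CDZ} proved that, for every doubly stochastic matrix $\bP$ with $\x=\y\bP$,
\begin{equation}\label{eq:CDZ}
H(\x)-H(\y)\geq\alpha(\bP)\big(\ln n-H(\y)\big).
\end{equation}
The next example shows that \eqref{eq:HV}, \eqref{eq:CDZ} and the inequality of \cite{BV} can all miss almost the entire entropy difference on the same pair.

\begin{example}
Let $n$ be large, $\delta=1/\ln n$, and $z=(1-\delta-\eps)/(n-2)$. For small $\eps>0$, the vectors
\[
\y=\big(1-(2n-3)\eps,\,2\eps,\dots,2\eps,\,\eps\big),\qquad\x=(\delta,z,\dots,z,\eps)
\]
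belong to $\cP_n$ and satisfy $\x\prec\y$. As $\eps\to0$, the difference $H(\x)-H(\y)$ tends to a limit that is at least $(1-\delta)\ln(n-2)\geq\ln(n-2)-1$.

The right-hand side of \eqref{eq:HV} tends to $\ln\ln n$. In \eqref{eq:CDZ}, the component $x_n=y_n$ is a convex combination of the $y_i$, of which $y_n$ is strictly the smallest. This forces $P_{nn}=1$, so $\alpha(\bP)=0$ for every admissible $\bP$.

In the construction of \cite{BV}, all the transforms have source $1$, since only $y_1$ exceeds the corresponding component of $\x$. Hence $c_1\geq\delta$, $c_j\geq1$ for $j\geq2$, and $\alpha(\bU)=U_{1n}=0$. The right-hand side of \eqref{eq:BV} is then at most $\delta\ln(1/\delta)$, which tends to $0$ as $n\to\infty$. With $\bW$ in place of that matrix, it is within $\kappa$ of $H(\x)-H(\y)$.
\end{example}

The improvement concerns the worst case and does not hold for every pair. For instance, \eqref{eq:HV} is an equality in Example~\ref{ex:small}.

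Guarantees of at most one bit also appear in the work of Cicalese, Gargano and Vaccaro \cite{CGV} and of Li \cite{Li}, and the latter uses sparse triangular matrices. Their results bound the joint entropy of a coupling. The quantity bounded here is different: $\Gamma(\bU)=D(\y\Vert\bu)-D(\y\bU\Vert\bu\bU)$ is the relative entropy lost in the channel $\bU$.

\section{Conclusions}

We have determined the worst-case accuracy of the entropy inequality of \cite{BV} under the best choice of upper triangular matrix. The north-west corner matrix turns the inequality into a two-sided estimate of $H(\x)-H(\y)$ of width at most $\frac13\log_27<0.936$ bits, and this constant is optimal for every $n\geq4$. The estimate keeps the bound of $2n-1$ nonzero entries. However, a bounded error requires $2n-O(n/\ln n)$ $\bB$-transforms, about twice the number needed to characterize majorization. For $n-1\leq m<2n-3$, our formula for $\Lambda(n,m)$ is asymptotic, and the exact value remains open.

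\end{document}
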